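\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\title{Zeroth-order Optimization in Unknown Geometry:\\ An Evolution Strategy Attains the Optimal Cubic Complexity\\ for Star-Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zeroth-order (ZO) methods train models without derivatives, but their speed depends on a stepsize, a smoothing radius and the norm in which steps are taken. Ideally, a method would find all three by itself and would not need convexity. The covariance matrix adaptation evolution strategy (\texttt{CMA-ES}) has been used for this purpose for more than twenty years. To our knowledge, it has had no complexity bound even for general convex functions. We prove that its rank-$\mu$ update, with suitable learning rates, minimizes every convex function on a $d$-dimensional ball to relative accuracy $\eps$ in $d^3\operatorname{polylog}(d/\eps)$ evaluations. The method uses only comparisons, and conditioning enters only through a logarithm. After a tiny random perturbation of the queries, the same bound holds for every bounded measurable star-convex function. We also prove that every randomized algorithm needs $\Omega(d^3/\log d)$ exact function values to minimize continuous star-convex functions to inverse-polynomial accuracy. This determines, up to logarithmic factors, the complexity of the problem that Lee and Valiant showed to be polynomial in 2016. It exceeds the complexity of convex minimization by a factor of $d$, and an evolution strategy attains it.
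\end{abstract}

\section{Introduction}

Many learning problems have to be solved from function values alone. The derivatives may not exist, or, as in the fine-tuning of language models \cite{malladi}, they may be too expensive to compute. We study the problem
\begin{equation}\label{eq:problem}
\min_{x\in\B} f(x),
\end{equation}
where $\B\subset\R^d$ is a ball and $f$ is available only through evaluations.

A typical zeroth-order (ZO) method estimates the gradient by finite differences and then takes a descent step \cite{nesterovspokoiny}. Its user must choose a stepsize, a smoothing radius and a norm. Bystrov et al.\ \cite{bystrov} asked for a single method that is zeroth-order, parameter-free and able to exploit non-Euclidean geometry. Their algorithm adapts the first two quantities. The norm, however, is an input, and the bound depends polynomially on how far this norm is from the Euclidean one. Their stationarity estimate also contains a term of the order of the Lipschitz constant that does not decrease with the number of iterations. Moreover, the analysis requires convexity, while the evidence they cite for neural networks concerns weaker conditions, which involve only the direction to a minimizer \cite{kleinberg,zhou}.

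Practitioners of black-box optimization have a standard tool for this situation. \texttt{CMA-ES} \cite{hansen2001,hansen2003} draws a population from a Gaussian distribution, sorts it by function value, and moves the mean and the covariance toward the better points. The covariance plays the roles of stepsize, smoothing radius and norm at once. The existing theory of this method is mostly restricted to quadratic objectives and their monotone transformations.

This leaves two questions. \emph{Does an evolution strategy learn an arbitrary geometry in polynomial time? And how many evaluations does any method need when the objective is convex only toward its minimizer?} We answer both, and the two answers match up to logarithmic factors.

\section{Related Work and Contribution}

\subsection{Related Work}

\paragraph{Zeroth-order methods.}
Convex functions can be minimized to high accuracy with $\widetilde O(d^2)$ evaluations \cite{protasov,lsv}. This order was recently shown to be necessary, for deterministic algorithms by Kerger \cite{kerger} and for randomized ones by Zhang et al.\ \cite{zhang}. Vempala \cite{vempala} proved an analogous bound for membership oracles. For noisy convex objectives, Lattimore and Gy\"orgy \cite{lattimore} and Fokkema et al.\ \cite{fokkema} combine Gaussian sampling with the online Newton step. They control the Mahalanobis distance from the sampling mean to the minimizer, and we follow them in this. Their updates use function values and rely on convexity.

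\paragraph{Parameter-free and geometry-aware methods.}
Ren and Luo \cite{ren} adapt the stepsize and smoothing radius in Euclidean geometry. Methods based on linear minimization oracles allow an arbitrary prescribed norm \cite{pethick,bystrov}. In both lines of work, the bounds are polynomial in the problem constants measured in a norm fixed in advance.

\paragraph{Evolution strategies.}
The rank-$\mu$ covariance update was introduced in \cite{hansen2003}; see \cite{hansen2016} for its current form. It is a stochastic natural-gradient method on the family of Gaussians \cite{wierstra,ollivier}. Its expected step can be written through the quantile of a sample \cite{ollivier,akimoto}, and we use this representation. Explicit rates are known for isotropic strategies on smooth strongly convex functions, where they depend on the condition number \cite{morinaga}. For \texttt{CMA-ES}, Gissler \cite{gissler} proved asymptotic linear convergence on functions with ellipsoidal level sets. We know of no earlier polynomial bound for a \texttt{CMA-ES} update on general convex functions.

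\paragraph{Star-convex optimization.}
Star-convexity was introduced into complexity analysis by Nesterov and Polyak \cite{nesterovpolyak}. It and its relaxation, quasar-convexity, are well understood for smooth functions with a gradient oracle \cite{hardt,hinder}. The closest work to ours is that of Lee and Valiant \cite{leevaliant}. They showed that $\operatorname{poly}(d,\log(1/\eps))$ evaluations suffice with no continuity assumption. Their algorithm is an ellipsoid method whose cuts come from Gaussian averages of a truncated logarithm of $f$. They did not optimize the degree of the polynomial, and we know of no previous lower bound beyond the convex one.

We use two of their ideas. The first is to differentiate a Gaussian average along the contraction toward the minimizer. The second is to treat very thin directions by using many scales.

\subsection{Contribution}

Our results are the following.
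\begin{itemize}
\item We prove that rank-$\mu$ \texttt{CMA-ES} is a \emph{polynomial algorithm for convex optimization}. It needs $\widetilde O(d^3)$ evaluations, with the standard recombination weights and any population size from $2$ to $4d$.
\item The same bound holds for Lipschitz star-convex functions and, with a tiny perturbation of the queries, for \emph{all bounded measurable star-convex functions} (Theorem~\ref{th:upper}).
\item With restarts, the method is \emph{parameter-free}. It needs a ball containing the minimizer, but no norm, problem constant or target accuracy (Corollary~\ref{cor:free}).
\item We prove a \emph{lower bound of $\Omega(d^3/\log d)$} for all randomized algorithms with exact function values (Theorem~\ref{th:lower}). Hence the complexity of star-convex minimization is $\widetilde\Theta(d^3)$.
\end{itemize}

\section{Preliminaries}\label{sec:prelim}

Throughout, $d\ge2$, $\|\cdot\|$ is the Euclidean or operator norm, and $\B$ is the closed unit ball. Logarithms are natural unless a base is shown. We count evaluations and assume exact real arithmetic. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log d$ and of the logarithm of the inverse relative accuracy.

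\paragraph{Ranking.}
Points of $\B$ are ordered by the value of $f$. Points outside $\B$ come after them and are ordered by their norm. Ties are broken uniformly at random. The algorithm sees only this order.

\paragraph{Weights.}
An evolution strategy with population size $\lambda\ge2$ uses weights $w_1\ge\dots\ge w_\lambda\ge0$ that sum to one. For $K\ge1$, we call them \emph{$K$-regular} if
\[
w_1\le \frac K\lambda,\qquad w_i-w_{i+1}\ge\frac1{K\lambda^2}\quad\text{for } i\le\lfloor\lambda/2\rfloor .
\]
The standard weights $w_i\propto(\log\frac{\lambda+1}{2i})_+$ of \cite{hansen2016} are $O(\log\lambda)$-regular. The linear weights $w_i\propto(\lfloor\lambda/2\rfloor+1-i)_+$ are $4$-regular.

We now state the assumptions on the objective.

\begin{assumption}\label{ass:star}
The function $f:\B\to\R$ is Borel measurable and has a minimizer $x^*$ with $\|x^*\|\le1/2$. It is star-convex about $x^*$: writing $f^*=f(x^*)$,
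\[
f\big(x^*+t(x-x^*)\big)-f^*\le t\,\big(f(x)-f^*\big)\qquad\text{for all }x\in\B,\ t\in[0,1].
\]
\end{assumption}

The last inequality holds for every convex function. It places no restriction on how $f$ changes from one ray through $x^*$ to another, so $f$ may be discontinuous almost everywhere.

\begin{assumption}\label{ass:bound}
There is $M>0$ such that $f(x)-f^*\le M$ for all $x\in\B$.
\end{assumption}

We call $x\in\B$ \emph{$\eps$-optimal} if $f(x)-f^*\le\eps$, where $0<\eps\le M$. Our bounds depend on $M$ only through $\log(M/\eps)$.

\begin{assumption}\label{ass:reg}
The function $f$ is convex or $M$-Lipschitz.
\end{assumption}

This assumption is optional. It is used only to remove the perturbation of the queries.

\section{Main Results}\label{sec:main}

\paragraph{Motivation.}
The state of the method is a Gaussian $N(m,\Sigma)$. It draws points $m+\Sigma^{1/2}z_i$ with standard Gaussian $z_i$ and sorts them. Let $z_{i:\lambda}$ correspond to the $i$-th best point, and put
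\[
\bar z=\sum_i w_iz_{i:\lambda},\qquad Z=\sum_i w_iz_{i:\lambda}z_{i:\lambda}^\top-I,\qquad b=\E\bar z,\qquad Q=-\E Z .
\]
The rank-$\mu$ update with learning rates $\eta$ and $c$ is
\begin{equation}\label{eq:update}
m^+=m+\eta\,\Sigma^{1/2}\bar z,\qquad \Sigma^+=\Sigma^{1/2}(I+cZ)\Sigma^{1/2}.
\end{equation}
The danger is that $\Sigma$ collapses while $m$ is still far from the minimizer. We therefore fix a reference point $x'$ very close to $x^*$, set $y=\Sigma^{-1/2}(x'-m)$, and follow the potential
\begin{equation}\label{eq:potential}
\Phi=\frac{\|y\|^2}{2\eta}+\frac{\log\det\Sigma}{c}.
\end{equation}
Up to second-order terms, its expected change in one iteration is
\begin{equation}\label{eq:drift}
-\big(\ip{y}{b}+\tr Q\big)+\frac{c}{2\eta}\,y^\top Qy .
\end{equation}
Each of $\ip yb$ and $\tr Q$ may be negative. Their sum, however, is the rate at which the expected weight of a sample grows when the sample is contracted toward $x'$. Star-convexity makes this rate positive. The difficulty lies in the last term, for which the obvious bound $O(\|y\|^2)$ is too weak for every choice of learning rates.

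\paragraph{Our estimates.}
Let $L\ge\log(edM/\eps)$, and let $A=C_0K^3$ for a sufficiently large absolute constant $C_0$. We use
\begin{equation}\label{eq:params}
\boxed{\;J=AL,\qquad \eta=\frac{\lambda}{dJ},\qquad c=\frac{\lambda}{Ad^2J^2\log(dJ)},\qquad T=\Big\lceil\frac{dJ^2}{c}\Big\rceil.\;}
\end{equation}
Each query is perturbed by an independent vector
\begin{equation}\label{eq:dither}
\zeta=e^{-\tau}\xi,\qquad \tau\sim\operatorname{Unif}[J,2J],\quad \xi\sim N(0,I).
\end{equation}
The law of $\zeta$ is almost invariant under contractions. \emph{Under Assumption~\ref{ass:reg} one may take $\zeta=0$ instead.} Lemmas~\ref{lem:progress} and~\ref{lem:stability} and Theorem~\ref{th:upper} cover both cases.

In the analysis we treat all $\eps$-optimal queries as tied. This changes nothing until the first such query is made. We call a state \emph{unfinished} if one query from it is $\eps$-optimal with probability less than $1/8$. Define
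\[
\delta=\frac1{10^5KL},\qquad D=\ip yb+\tr Q+\delta .
\]

\begin{lemma}\label{lem:progress}
Let Assumptions~\ref{ass:star} and~\ref{ass:bound} hold, and let $\|x'-x^*\|\le e^{-3J}$. Then $D\ge0$ in every state, and $D\ge4\delta$ in every unfinished state.
\end{lemma}

The second estimate is the key step. It says that the covariance can shrink quickly in the direction of a distant minimizer only if the progress term $D$ is large.

\begin{lemma}\label{lem:stability}
In the setting of Lemma~\ref{lem:progress}, let $R\ge\max\{2,\|y\|\}$ and $k=2\lceil2\log_2R\rceil$. If $kd\le R^2$, then
\[
y^\top Qy\le 10\sqrt k\,R\,D+25Kd .
\]
\end{lemma}

The bound is essentially linear in $R$. As a result, a ratio $\eta/c=\widetilde\Theta(d)$ makes the first term of \eqref{eq:drift} dominant.

\paragraph{Algorithm and theoretical analysis.}
Algorithm~\ref{alg:es} samples a population (Line~\ref{line:sample}), ranks it (Line~\ref{line:rank}), and applies the update \eqref{eq:update} (Lines~\ref{line:mean} and~\ref{line:cov}).

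\begin{algorithm}[ht]
\caption{Rank-$\mu$ \texttt{CMA-ES}}\label{alg:es}
\begin{algorithmic}[1]
\State \textbf{Input:} population size $\lambda$, $K$-regular weights $w$, number $L$
\State Set $m_0=0$ and $\Sigma_0=I$, and choose $J,\eta,c,T$ by \eqref{eq:params}
\For{$t=0,\dots,T-1$}
\State Draw $v_1,\dots,v_\lambda\sim N(0,\Sigma_t)$ and perturbations $\zeta_1,\dots,\zeta_\lambda$ independently\label{line:sample}
\State Rank the queries $m_t+v_i+\zeta_i$, obtaining $v_{1:\lambda},\dots,v_{\lambda:\lambda}$\label{line:rank}
\State $m_{t+1}=m_t+\eta\sum_iw_iv_{i:\lambda}$\label{line:mean}
\State $\Sigma_{t+1}=(1-c)\Sigma_t+c\sum_iw_iv_{i:\lambda}v_{i:\lambda}^\top$\label{line:cov}
\EndFor
\State \Return the best query
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{th:upper}
Let Assumptions~\ref{ass:star} and~\ref{ass:bound} hold, let $2\le\lambda\le4d$, and let $L\ge\log(edM/\eps)$. Then Algorithm~\ref{alg:es} returns an $\eps$-optimal point with probability at least $3/4$, and it makes
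\[
\lambda T=O\big(K^{O(1)}\,d^3L^4\log(dL)\big)
\]
queries. If Assumption~\ref{ass:reg} also holds, the same is true with $\zeta_i=0$.
\end{theorem}

\noindent\textbf{Discussion.}
Up to logarithmic factors, the covariance rate $c$ is of order $\lambda/d^2$, as is the empirically chosen default \cite{hansen2016}. The mean rate $\eta$ is smaller than its default value $1$, but only by logarithmic factors when $\lambda=d$. In that case the method needs $\widetilde O(d^2)$ iterations. Algorithm~\ref{alg:es} has no evolution paths, separate stepsize control or negative weights, and the theorem does not cover these components of full \texttt{CMA-ES}.

\subsection{Results for different geometries}

The only problem-dependent input of Algorithm~\ref{alg:es} is $L$, and restarts remove it. Since the method uses only ranks, it also adapts to the growth exponent of $f$. For $\gamma\in(0,1]$, consider the condition
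\begin{equation}\label{eq:quasar}
f\big(x^*+t(x-x^*)\big)-f^*\le t^\gamma\big(f(x)-f^*\big)\qquad\text{for all }x\in\B,\ t\in[0,1].
\end{equation}
For differentiable $f$, this is $\gamma$-quasar-convexity \cite{hardt,hinder}.

\begin{corollary}\label{cor:free}
Run Algorithm~\ref{alg:es} with $\lambda=2$ and $w=(1,0)$ three times for each of $L=2,4,8,\dots$, and keep the best query. Let Assumptions~\ref{ass:star} and~\ref{ass:bound} hold with star-convexity weakened to \eqref{eq:quasar}. Then, for every $\eps\in(0,M]$, the expected number of queries until the best query is $\eps$-optimal is
\[
O\big(d^3L_*^4\log(dL_*)\big),\qquad L_*=\log(ed)+\gamma^{-1}\log(M/\eps).
\]
\end{corollary}

For example, suppose that a star-convex $f$ is $M_\diamond$-Lipschitz in an unknown norm with $\|\cdot\|_\diamond\le\kappa\|\cdot\|$. Then we may take $M=2\kappa M_\diamond$. One method therefore serves all norms at once, including $\ell_\infty$, the spectral norm and their linear images. Its cost is polylogarithmic in $\kappa$.

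\subsection{Lower bound}

The cubic dependence on the dimension cannot be improved, even by methods that see exact values.

\begin{theorem}\label{th:lower}
There are absolute constants $c_0>0$ and $d_0$ with the following property. Let $d\ge d_0$, and consider any randomized algorithm that makes at most $c_0d^3/\log d$ adaptive exact evaluations. Then there is a continuous function satisfying Assumptions~\ref{ass:star} and~\ref{ass:bound} with $M=1$ on which its output is $d^{-32}$-optimal with probability at most $1/4$.
\end{theorem}

\noindent\textbf{Discussion.}
Together with Theorem~\ref{th:upper}, this shows that the complexity is $d^3$ up to powers of $\log d$ whenever $\exp(-\log^{O(1)}d)\le\eps/M\le d^{-32}$.

The hard function has a narrow valley along an unknown subspace. To locate the minimizer inside the valley, an algorithm must acquire $\Omega(d^2\log d)$ bits about the subspace. A factor that is constant on rays through $x^*$ acts as noise and limits each evaluation to $O(d^{-1}\log^2d)$ bits on average. A hidden tube of a similar kind was used by Rajaraman \cite{rajaraman} for convex bandits. Our information bound uses the independence argument behind the dependence balance bounds of Hekstra and Willems \cite{hekstra}.

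\section{Conclusion}

Star-convex functions can be minimized from $\widetilde O(d^3)$ comparisons, and no algorithm can do substantially better with exact values. The method that attains this bound is the rank-$\mu$ update of \texttt{CMA-ES}. It learns the scale and the geometry of the problem without being given either.

The method stores a $d\times d$ matrix, so it does not meet the memory requirement of \cite{bystrov}. We have also not determined the optimal power of $\log(1/\eps)$. It remains open whether full \texttt{CMA-ES} with its default parameters admits a polynomial bound.

\appendix

\section{Notation and Useful Facts}

We write $\|X\|_p=(\E|X|^p)^{1/p}$ for a real random variable $X$, and $|E|$ for the Lebesgue measure of a set $E$. Total variation distance is denoted by $\TV$ and mutual information, in nats, by $\mathrm I$. The letter $C$ denotes absolute constants that do not depend on $C_0$. We use the following standard facts.

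\begin{enumerate}
\item[(F1)] If $z\sim N(0,I_d)$ and $p\ge2$, then $\|\ip yz\|_p\le\sqrt p\,\|y\|$ and $\big\|\|z\|^2-d\big\|_p\le p\sqrt{2d}$.
\item[(F2)] A $d\times\lambda$ standard Gaussian matrix $N$ satisfies $\E\|N\|^4\le C(d+\lambda)^2$.
\item[(F3)] The relative entropy between $N(a,\sigma^2I)$ and $N(0,\sigma^2I)$ is $\|a\|^2/(2\sigma^2)$. Their total variation distance is at most $\|a\|/\sigma$. If $\xi\sim N(0,1)$ is independent of $X$, then $\mathrm I(X;X+\xi)\le\frac12\operatorname{Var}X$.
\item[(F4)] If $P'(E)\le p<1$, then $P(E)\le(\operatorname{KL}(P\|P')+\log2)/\log(1/p)$.
\item[(F5)] Let $\theta$ be uniform on a sphere centered at the origin of $\R^n$. Let $e_1,\dots,e_k$ be orthonormal, where $e_j$ is determined by $(\ip{e_i}\theta)_{i<j}$ and by randomness independent of $\theta$. By rotation invariance, $(\ip{e_j}\theta)_{j\le k}$ has the law of the first $k$ coordinates of $\theta$. In particular, for $k\le n/4$,
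\[
\Prob\Big(\sum_{j\le k}\ip{e_j}\theta^2\ge0.8\|\theta\|^2\Big)\le e^{-\Omega(n)} .
\]
\end{enumerate}

\section{Proofs for Algorithm~\ref{alg:es}}

Put $r=e^{-3J}$ and $G_0=\log(\eps/M)$, and define
\[
G(x)=\begin{cases}\log\big(\max\{f(x)-f^*,\eps\}/M\big),&x\in\B,\\ \log\|x\|^2,&x\notin\B.\end{cases}
\]
Then $G\ge G_0$, with equality exactly at the $\eps$-optimal points. Ranking by $G$ is the ranking of Section~\ref{sec:prelim} with all $\eps$-optimal points tied. We begin with an auxiliary lemma.

\begin{lemma}\label{lem:contract}
Let $x'=x^*$, or let Assumption~\ref{ass:reg} hold and $\|x'-x^*\|\le r$. Then for all $x\in\R^d$ and $s\ge0$,
\[
G\big(x'+e^{-s}(x-x')\big)\le\max\{G(x)-s/2,\;G_0\}.
\]
\end{lemma}

\begin{proof}
Write $x_s=x'+e^{-s}(x-x')$, and first let $x\in\B$. We claim that
\[
f(x_s)-f^*\le a(s):=e^{-s}\big(f(x)-f^*\big)+(1-e^{-s})\,\eps/2 .
\]
For $x'=x^*$, this follows from star-convexity. For the other cases, note that $2Mr\le\eps/2$.
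\begin{itemize}
\item If $f$ is Lipschitz, compare $x_s$ with $x^*+e^{-s}(x-x^*)$. These points are at distance at most $(1-e^{-s})r$.
\item If $f$ is convex, use $f(x')-f^*\le2Mr$. This holds because $\B$ contains the ball of radius $1/2$ about $x^*$.
\end{itemize}
Since $a'=-(a-\eps/2)\le-a/2$ whenever $a\ge\eps$, we have $a(s)\le\max\{e^{-s/2}a(0),\eps\}$. This proves the lemma for $x\in\B$.

Now let $x\notin\B$. As long as $\|x_s\|>1$, the bound $\|x'\|\le3/4$ gives
\[
\frac{d}{ds}\log\|x_s\|^2=-\frac{2\ip{x_s}{x_s-x'}}{\|x_s\|^2}\le-\frac12 .
\]
If $x_s$ reaches $\B$ at time $s_0$, then $G(x_{s_0})\le0\le G(x)-s_0/2$. From that time on, the first case applies.
\end{proof}

\paragraph{Expected weights.}
Fix a state $(m,\Sigma)$. Let $X=m+\Sigma^{1/2}z+\zeta$ be a query and let $V=G(X)$. Denote the distribution function of $V$ by $F$ and its quantile function by $q(u)=\inf\{v:F(v)\ge u\}$.

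Give each query an independent label that is uniform on $[F(V-),F(V)]$. The labels are uniform on $[0,1]$, and sorting them reproduces the ranking with random tie-breaking. A query with label $u$ has expected weight $\varphi(u)/\lambda$, where
\[
\varphi(u)=\lambda\,\E\,w_{1+\operatorname{Bin}(\lambda-1,u)} .
\]
Let $\omega(v)$ be the mean of $\varphi$ over $[F(v-),F(v)]$, understood as $\varphi(F(v))$ when this interval is a point. Put
\[
h(z)=\E_\zeta\,\omega\big(G(m+\Sigma^{1/2}z+\zeta)\big).
\]
The functions $\varphi$ and $\omega$ are nonincreasing, $0\le h\le K$, and by symmetry
\begin{equation}\label{eq:moments}
\E h(z)=1,\qquad b=\E[h(z)z],\qquad Q=\E[h(z)(I-zz^\top)].
\end{equation}

\paragraph{A positive functional.}
Let $z_s=y+e^{-s}(z-y)$. We claim that for every $z$ and every $s\ge0$,
\begin{equation}\label{eq:mono}
h(z_s)+\delta s\ \ge\ \E_\zeta\,\omega\big(\max\{G(m+\Sigma^{1/2}z+\zeta)-s/2,\,G_0\}\big)\ \ge\ h(z).
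\end{equation}
The second inequality holds because $\omega$ is nonincreasing. When Assumption~\ref{ass:reg} holds and $\zeta=0$, the first one follows directly from Lemma~\ref{lem:contract}.

Otherwise, put $x=m+\Sigma^{1/2}z$ and $\zeta_s=e^{-s}\zeta+(1-e^{-s})(x^*-x')$. Then
\[
m+\Sigma^{1/2}z_s+\zeta_s=x^*+e^{-s}(x+\zeta-x^*),
\]
and Lemma~\ref{lem:contract} with center $x^*$ applies to this point. Multiplying $\zeta$ by $e^{-s}$ shifts $\tau$ by $s$. Hence, by (F3),
\[
\TV(\zeta_s,\zeta)\le s/J+sre^{2J}\le2s/J .
\]
Replacing $\zeta_s$ by $\zeta$ therefore changes the expectation of $\omega$ by at most $2Ks/J\le\delta s$. This proves \eqref{eq:mono}.

For a polynomial $p$, define
\[
\ell(p)=\lim_{s\downarrow0}\frac1s\,\E\big[(h(z_s)-h(z)+\delta s)\,p(z)\big].
\]
Let $\phi$ be the standard Gaussian density. A change of variables gives
\[
\E[h(z_s)p(z)]=\int h(z)\,e^{sd}\,(p\phi)\big(y+e^s(z-y)\big)\,dz .
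\]
Since $h$ is bounded, we may differentiate under the integral. Thus the limit exists, and
\begin{equation}\label{eq:ell}
\ell(p)=\E\big[h\cdot\big(Sp+\ip{z-y}{\nabla p}\big)\big]+\delta\,\E p,\qquad S=\ip yz+d-\|z\|^2 .
\end{equation}
By \eqref{eq:mono}, the linear functional $\ell$ is nonnegative on nonnegative polynomials. By \eqref{eq:moments}, $\ell(1)=D$.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:progress}}]
We have just seen that $D=\ell(1)\ge0$. Suppose that the state is unfinished, so that $q(1/8)>G_0$.

\emph{Step 1: the quantiles are close.} Let $a=\max\{1,e^{q(1/8)/2}\}$. Then $\Prob(\|X\|\le a)\ge1/8$. The projection of $X$ on a top eigenvector of $\Sigma$ has density at most $(2\pi\|\Sigma\|)^{-1/2}$, so $\|\Sigma\|\le49a^2$. Hence $\E\|X-m\|^2\le50a^2d$.

By Markov's inequality, $\|X-m\|\le30a\sqrt d$ with probability greater than $7/8$. This event intersects $\{\|X\|\le a\}$, so $\|m\|\le31a\sqrt d$. Therefore $\|X\|\le61a\sqrt d$ with probability greater than $7/8$, and
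\begin{equation}\label{eq:range}
q(1/4)-q(1/8)\le2\log(61a\sqrt d)-q(1/8)\le9+\log d+\log(M/\eps)\le10L .
\end{equation}

\emph{Step 2: the weights distinguish quantiles.} Let $u\le1/4$ and $N\sim\operatorname{Bin}(\lambda-2,u)$. Markov's inequality gives $\Prob(N\ge\lfloor\lambda/2\rfloor)\le1/2$, so
\[
-\varphi'(u)=\lambda(\lambda-1)\,\E[w_{N+1}-w_{N+2}]\ge\frac1{4K}.
\]
Let $v<v'$. For every $u\ge F(v)$ we obtain
\[
\omega(v)-\varphi(u)\ge\varphi(F(v))-\varphi(u)\ge\frac1{4K}\big|[F(v),u]\cap[0,1/4]\big| .
\]
The right side is nonnegative and concave for $u\ge F(v)$. Its mean over $[F(v'-),F(v')]$ is thus at least half its value at $F(v')$. With $U=[1/8,1/4]$, this gives
\begin{equation}\label{eq:omega}
\omega(v)-\omega(v')\ge\frac1{8K}\big|\{u'\in U:\ v<q(u')\le v'\}\big| .
\end{equation}

\emph{Step 3: counting pairs.} Let $0<s/2<q(1/8)-G_0$. By \eqref{eq:mono} and \eqref{eq:omega},
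\begin{align*}
\E[h(z_s)-h(z)+\delta s]&\ge\int_U\big[\omega(q(u)-s/2)-\omega(q(u))\big]\,du\\
&\ge\frac1{8K}\big|\{(u,u')\in U^2:\ 0\le q(u)-q(u')<s/2\}\big| .
\end{align*}
By \eqref{eq:range}, the set $q(U)$ is covered by $N_s\le20L/s+1$ disjoint half-open intervals of length $s/2$. By the Cauchy--Schwarz inequality, the pairs whose quantiles lie in a common interval have measure at least $1/(64N_s)$. At least half of this measure has $q(u)\ge q(u')$. The last expression is therefore at least $1/(1024KN_s)$. Dividing by $s$ and letting $s\downarrow0$ gives
\[
D\ge\frac1{20480KL}\ge4\delta. \qedhere
\]
\end{proof}

\beg{proof}[\textbf{Proof of Lemma~\ref{lem:stability}}]
Write $a=\ip yz$ and $\chi=\|z\|^2-d$, so that $S=a-\chi$. We apply $\ell$ to the polynomial
\[
p=1+a+\chi .
\]
Direct computation gives
\[
\ip{z-y}{\nabla p}=2\chi+2d-a-\|y\|^2,\qquad
Sp+\ip{z-y}{\nabla p}=a^2-\|y\|^2-\chi^2+\chi+2d .
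\]
We have $\E p=1$ and $y^\top Qy=\E[h(\|y\|^2-a^2)]$. Hence \eqref{eq:ell} and $0\le h\le K$ imply
\begin{equation}\label{eq:identity}
y^\top Qy=-\ell(p)+\delta+\E[h(2d+\chi-\chi^2)]\le|\ell(p)|+\delta+3Kd .
\end{equation}

It remains to compare $\ell(p)$ with $\ell(1)$. Put $t=10\sqrt kR$. The number $k$ is even, so $t+t^{1-k}p^k\pm p\ge0$ pointwise. Positivity of $\ell$ yields
\[
|\ell(p)|\le tD+t^{1-k}\ell(p^k).
\]
By (F1) and the condition $kd\le R^2$,
\[
\|p\|_{2k}\le t/2,\qquad \|S\|_2\le2R,\qquad \|\ip{z-y}{\nabla p}\|_2\le5R^2 .
\]
We now apply the Cauchy--Schwarz inequality in \eqref{eq:ell}:
\[
\ell(p^k)\le2KR\,(t/2)^k+5KkR^2\,(t/2)^{k-1}+(t/2)^k .
\]
Since $R^2\le2^{k/2}$ and $k\le2^{k/2}$, it follows that
\[
t^{1-k}\ell(p^k)\le40K\,kR^2\,2^{-k}\le40K .
\]
Substituting into \eqref{eq:identity} and using $d\ge2$ proves the lemma.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:upper}}]
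The number of queries follows from \eqref{eq:params}. Put
\[
\Lambda=\eta/c=AdJ\log(dJ),\qquad R^2=400\,\Lambda dJ .
\]
For large $C_0$ we have $cd\le1$ and $R\le\min\{\Lambda,(dJ)^2\}$. The number $k$ in Lemma~\ref{lem:stability} then satisfies $k\le14\log(dJ)$ and $kd\le R^2$. Fix $x'$ with $\|x'-x^*\|\le r$.

\emph{Step 1: one iteration.} Suppose that $\|y\|\le R$. Since $Z\succeq-I$ and $c\le1/2$,
\[
(I+cZ)^{-1}\preceq2I,\qquad (I+cZ)^{-1}\preceq I-cZ+2c^2Z^2 .
\]
We use these bounds for the two quadratic terms below, and $(I+cZ)^{-1}=I-c(I+cZ)^{-1}Z$ for the cross term:
\begin{align*}
\|y^+\|^2&=(y-\eta\bar z)^\top(I+cZ)^{-1}(y-\eta\bar z)\\
&\le\|y\|^2-2\eta\ip y{\bar z}-c\,y^\top Zy+4\eta^2\|\bar z\|^2+4c^2\|Zy\|^2 .
\end{align*}
Also, $\log\det\Sigma^+\le\log\det\Sigma+c\tr Z$.

Let $N$ be the matrix with columns $z_1,\dots,z_\lambda$. For every ranking,
\[
\|\bar z\|^2\le\frac K\lambda\|N\|^2,\qquad \|Zy\|\le\|y\|+\frac K\lambda\|N\|\,\|N^\top y\| .
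\]
By (F2) and $\lambda\le4d$, we get $\E\|\bar z\|^2\le CKd/\lambda$ and $\E\|Zy\|^2\le CK^2dR^2/\lambda$. Lemma~\ref{lem:stability} and $R\le\Lambda$ now give
\begin{align*}
\E\Phi^+-\Phi&\le-D+\delta+\frac{y^\top Qy}{2\Lambda}+\frac{CK^2\eta d}{\lambda}\\
&\le-\Big(1-\frac{400}{\sqrt A}\Big)D+\delta+\frac{CK^2}{J}\ \le\ -\frac D2+\frac{3\delta}2 .
\end{align*}
By Lemma~\ref{lem:progress}, this is at most $-\delta/2$ in an unfinished state and at most $3\delta/2$ in any state.

\emph{Step 2: stopping.} Let $\nu$ be the first $t$ at which one of the following holds:
\begin{enumerate}
\item[(i)] an $\eps$-optimal query was made before iteration $t$;
\item[(ii)] $\|y_t\|>R$;
\item[(iii)] $\log\det\Sigma_t\le-10dJ$;
\item[(iv)] $t=T$.
\end{enumerate}
An iteration from a state that is not unfinished triggers (i) with probability at least $1/8$. The expected number of such iterations before $\nu$ is therefore at most $8$. Summing the estimate of Step 1, we obtain
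\[
\E\Phi_\nu+\frac\delta2\,\E\nu\le\Phi_0+16\delta .
\]
Here $\Phi_0\le1/(2\eta)$. Since $\Sigma^+\succeq(1-c)\Sigma$, we also have $\log\det\Sigma_\nu\ge-10dJ-2cd\ge-11dJ$. Multiplying by $c$ gives
\[
\frac{\E\|y_\nu\|^2}{2\Lambda}+\frac{c\delta}2\,\E\nu\le12dJ .
\]
For large $C_0$ we have $J\delta\ge400$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\Prob(\|y_\nu\|>R)\le0.06,\qquad \Prob(\nu=T)\le0.06 .
\end{equation}

\emph{Step 3: a random reference point.} Draw $x'$ uniformly from the ball of radius $r$ about $x^*$, independently of the run. The bounds \eqref{eq:markov} remain valid.

Fix a run in which no query is $\eps$-optimal. If (iii) never holds for $t<T$, then one of the two events in \eqref{eq:markov} occurs for every $x'$.

Otherwise, let $\sigma<T$ be the first time at which (iii) holds. It does not depend on $x'$. The matrix $\Sigma_\sigma$ has an eigenvalue of at most $e^{-10J}$, so the condition $\|y_\sigma\|\le R$ confines $x'$ to a slab of width $2Re^{-5J}$. One-dimensional marginals of $x'$ have density at most $\sqrt d/r$. The slab thus has probability at most $2\sqrt dRe^{-2J}\le1/2$. Outside the slab, $\|y_\sigma\|>R$, and hence $\|y_\nu\|>R$.

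In either case, one of the events in \eqref{eq:markov} has conditional probability at least $1/2$. The probability of a failed run is therefore at most $2\cdot0.12<1/4$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:free}}]
The function $(f-f^*)^{1/\gamma}$ is star-convex, is bounded by $M^{1/\gamma}$, and induces the same ranking as $f$. The weights are $2$-regular. We apply Theorem~\ref{th:upper} with accuracy $\eps^{1/\gamma}$. For each $L\ge L_*$, all three runs fail with probability at most $1/64$.

Let $L_0\le2L_*$ be the first value used that is at least $L_*$. The total cost up to and including the value $2^jL_0$ is $O((1+j)16^jd^3L_*^4\log(dL_*))$. This value is reached without an earlier success with probability at most $64^{-j}$. Summing over $j\ge0$ proves the claim.
\end{proof}

\section{Proof of the Lower Bound}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:lower}}]
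Let $n=\lfloor d/2\rfloor$. Write a point as $x=(u,v)$ with $u,v\in\R^n$. If $d$ is odd, the remaining coordinate does not enter the function $f_0$ below and is zero at $x^*$.

We count the output as a last query. We may assume that the algorithm makes exactly $T\le c_1n^3/\log n$ queries, that they lie in $\B$, and that they are distinct. Here $c_1$ is a small absolute constant. All $o(1)$ terms are uniform over algorithms as $n\to\infty$.

\emph{Step 1: a hidden valley.} Let $\theta$ be uniform on the sphere of radius $1/4$ in $\R^n$. Independently, let $W$ be an $n\times n$ matrix with independent $N(0,n^{-2})$ entries and rows $W_i$. Set $\beta=n^{-30}$ and $H=\log(2/\beta)$, and define
\begin{gather*}
e_i(x)=v_i-\ip{W_i}u,\qquad \psi(a)=\min\big\{\log\max\{|a|/\beta,1\},\,H\big\},\\
\Psi(x)=\frac1n\sum_{i=1}^n\psi(e_i(x)),\qquad \Gamma(x)=\big(e^{2\Psi(x)-H}-1\big)_+,\\
f_0(x)=\Gamma(x)+\|u-\theta\|,\qquad x^*=(\theta,W\theta).
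\end{gather*}
Then $f_0(x^*)=0$ and $0\le f_0\le3n^{30}$ on $\B$.

With probability $1-o(1)$ we have $\|W\|\le1$. On this event $\|x^*\|\le1/2$ and $|e_i|\le2$ on $\B$, so the upper truncation in $\psi$ has no effect.

We check that $f_0$ is then star-convex. Along the segment $x^*+t(x-x^*)$, each $e_i$ is proportional to $t$. For almost every $t$, the quantity $t\,d\Psi/dt$ equals the fraction of indices with $|e_i|>\beta$, which is at least $\Psi/H$. Where $\Gamma>0$ we have $\Psi>H/2$, and therefore
\[
t\,\frac{d\Gamma}{dt}=2(\Gamma+1)\,t\,\frac{d\Psi}{dt}\ge\Gamma .
\]
Thus $\Gamma/t$ is nondecreasing. The term $\|u-\theta\|$ is proportional to $t$, so $f_0$ is star-convex about $x^*$.

Call a query a \emph{hit} if $\|u-\theta\|\le1/10$. We first study an auxiliary oracle, which answers the query $x_t=(u_t,v_t)$ by
\begin{equation}\label{eq:ideal}
Y_t=\log\big(\Gamma(x_t)+\max\{\|u_t-\theta\|,\,1/10\}\big)+\xi_t ,
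\end{equation}
where the $\xi_t$ are independent standard Gaussians. In Steps 2--4 we show that a hit occurs with probability at most $1/10+o(1)$. It suffices to do this for a deterministic algorithm.

\emph{Step 2: the answers say little about $W$.} Changing one row of $W$ changes $\Psi$ by at most $H/n$. For $\rho\ge1/10$, the function
\[
\Psi\mapsto\log\big((e^{2\Psi-H}-1)_++\rho\big)
\]
is $20$-Lipschitz. Hence, given $\theta$, the other rows $W_{-i}$ and the earlier answers, the noiseless part of $Y_t$ lies in an interval of length $20H/n$.

Write $Y=(Y_1,\dots,Y_T)$. By (F3) and the chain rule,
\[
\mathrm I(W_i;Y\mid\theta,W_{-i})\le200\,TH^2/n^2 .
\]
The rows are independent, so conditioning on more of them can only increase the information about $W_i$. It follows that
\begin{equation}\label{eq:info}
\mathrm I(W;Y\mid\theta)=\sum_{i}\mathrm I(W_i;Y\mid\theta,W_{<i})\le\sum_i\mathrm I(W_i;Y\mid\theta,W_{-i})\le\frac{200\,TH^2}{n}.
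\end{equation}

\emph{Step 3: few directions of the valley are found.} Call $x_t$ a \emph{valley query} if $\Gamma(x_t)\le n^3$. We define subspaces of $\R^n$, starting from $S_0=\{0\}$. If $x_t$ is a valley query and $\operatorname{dist}(u_t,S_{t-1})>n^{-3}$, put $S_t=S_{t-1}+\R u_t$. Otherwise put $S_t=S_{t-1}$. Let $k=\lfloor n/4\rfloor$ and $\mathcal E=\{\dim S_T\ge k\}$.

For a valley query, $2\Psi\le H+\log(1+n^3)\le1.2H$. At least $n/4$ indices must then satisfy $\psi(e_i)\le0.8H$, which implies $|e_i|\le2n^{-6}$.

Consider $k$ fixed points, each of whose $u$-components is at distance more than $n^{-3}$ from the span of the earlier ones. Given the values of all $e_i$ at the earlier points, their values at the next point are independent Gaussians. Their standard deviation is at least $n^{-4}$. Each therefore satisfies $|e_i|\le2n^{-6}$ with probability at most $2n^{-2}$. For $n\ge32$, the next point is a valley query with conditional probability at most
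\[
2^n(2n^{-2})^{n/4}\le n^{-n/4}.
\]

Consequently, if the $T$ queries were independent of $W$, a union bound over subsequences would give
\[
\Prob(\mathcal E)\le T^kn^{-kn/4}\le n^{-kn/5}
\]
for large $n$. We apply (F4) with $P$ equal to the law of $(\theta,W,Y)$, and $P'$ equal to the product of the laws of $W$ and $(\theta,Y)$. Their relative entropy is $\mathrm I(W;Y\mid\theta)$. By \eqref{eq:info}, and for sufficiently small $c_1$,
\begin{equation}\label{eq:few}
\Prob(\mathcal E)\le\frac{200\,TH^2/n+\log2}{(kn/5)\log n}\le\frac1{10}.
\end{equation}

\emph{Step 4: few directions do not reveal $\theta$.} Consider a second oracle, obtained from \eqref{eq:ideal} by replacing $\|u_t-\theta\|$ with $\|P_{S_t}u_t-\theta\|$. Here $P_{S_t}$ is the orthogonal projection onto $S_t$.

For a valley query, the two distances differ by at most $n^{-3}$. For any other query they differ by at most $1$, while $\Gamma>n^3$. In both cases the noiseless answers differ by at most $10n^{-3}$. By (F3) and the chain rule, the two joint laws of $(\theta,W,Y)$ have relative entropy at most $50Tn^{-6}$. By Pinsker's inequality, their total variation distance is $o(1)$.

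Now work with the second oracle, and condition on $W$ and the noise. Its answers depend on $\theta$ only through the inner products with an adaptively chosen orthonormal basis of $S_t$.

Fix $t$. List these basis vectors for $S_{t-1}$, followed by the normalized component of $u_t$ orthogonal to $S_{t-1}$, if it is nonzero. Truncate or extend the list to $k$ orthonormal vectors. This list satisfies the hypothesis of (F5).

Suppose that $\dim S_{t-1}<k$ and that $x_t$ is a hit. Then the span of the list contains $u_t$. The squared length of the projection of $\theta$ on this span is at least
\[
\|\theta\|^2-1/100=0.84\|\theta\|^2 .
\]
By (F5), this has probability $e^{-\Omega(n)}$. We sum over $t$, return to the oracle \eqref{eq:ideal}, and use \eqref{eq:few}:
\begin{equation}\label{eq:hit}
\Prob(\text{some query is a hit})\le1/10+o(1).
\end{equation}
By averaging, \eqref{eq:hit} also holds for randomized algorithms.

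\emph{Step 5: building the noise into one continuous function.} Let $0<\alpha<1$. Tile $\R^d$ by a uniformly shifted grid of cubes of side $\alpha$. Call the concentric cube of side $(1-\alpha)\alpha$ the \emph{core} of a cube. Assign to each cube an independent standard Gaussian, clipped to $[-\log n,\log n]$.

Let $\Xi$ be the continuous function that equals the assigned value on each core, vanishes on the boundaries of the cubes, and is interpolated linearly along rays from the center of each cube. Define $f(x^*)=0$ and
\[
f(x)=f_0(x)\exp\Big(\Xi\Big(\frac{x-x^*}{\|x-x^*\|}\Big)\Big)\qquad\text{for }x\ne x^* .
\]
The new factor is constant on rays from $x^*$ and lies in $[1/n,n]$. When $\|W\|\le1$, the function $f$ is therefore continuous and satisfies Assumptions~\ref{ass:star} and~\ref{ass:bound} with $M=3n^{31}$.

We couple the run on $f$ with the auxiliary run that receives the answers $e^{Y_t}$. If the direction of the $t$-th query falls into a cube not seen before, we use $\xi_t$ as the Gaussian of that cube. The two runs make the same queries up to and including the first hit, unless one of the following happens in the auxiliary run:
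\begin{enumerate}
\item[(a)] $|\xi_t|>\log n$ for some $t$;
\item[(b)] the direction of some query lies outside all cores;
\item[(c)] the directions of two queries lie in the same cube.
\end{enumerate}
Event (a) has probability $o(1)$. Event (b) has probability at most $Td\alpha$, because the auxiliary run does not depend on the shift.

For (c), note that the noise in \eqref{eq:ideal} has a density. The joint law of the instance, the algorithm's randomness and $Y$ is thus absolutely continuous with respect to the law in which $Y$ is an independent standard Gaussian vector. Under the latter law, the queries are independent of $x^*$. A fixed line contains $x^*$ with probability zero, so no line through two queries contains $x^*$, almost surely.

The same is then true in the auxiliary run. Its $T$ directions are almost surely well defined and distinct, and so the probability of (c) tends to zero as $\alpha\downarrow0$. For the given algorithm, we choose $\alpha$ so that (b) and (c) together have probability at most $1/20$.

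Finally, suppose that $f(x)\le d^{-32}M$. Then $f_0(x)\le3n^{32}d^{-32}\le1/10$, so $x$ is a hit. By \eqref{eq:hit}, the algorithm outputs such a point with probability at most $3/20+o(1)$, on average over $f$. The same bound holds conditionally on $\|W\|\le1$. For large $d$, some admissible $f$ therefore has success probability at most $1/4$. Dividing this function by $M$ completes the proof.
\end{proof}

\end{document}
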